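# Learning All Competitive Equilibria of a Noisy Combinatorial Market at the Locally Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy value queries are needed to approximate the whole set of competitive equilibria (CE) of a combinatorial market. The main theorem of Areyan Viqueira, Cousins, and Greenwald asserts that a welfare-based pruning rule preserves this set. We show that the theorem is false as stated, and give a new pruning algorithm that achieves its conclusion in every market. In every market that has a CE, the algorithm's expected number of queries is locally minimax optimal up to a logarithmic factor, and up to a constant at high confidence. These results hold for linear, anonymous, and personalized prices. We also show that both qualifications are needed: if the benchmark is the single instance, or if the market has no CE, every algorithm can lose a factor exponential in the number of goods.

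## 1 Introduction

In a combinatorial market, indivisible goods such as spectrum licenses are sold to buyers who value them in bundles. A competitive equilibrium (CE) is an allocation and a pricing from which neither the buyers nor the seller wish to deviate. With $n$ buyers and $m$ goods, a market $v$ consists of $N=n(2^m-1)$ values. When these can be measured only with noise, a market maker must decide which ones to measure accurately.

Areyan Viqueira, Cousins, and Greenwald [1] introduced this problem. They seek an estimate $\hat v$ that, with probability $1-\delta$, captures every equilibrium and admits only approximate ones:
$$\mathcal{CE}(v)\subseteq \mathcal{CE}_{\varepsilon}(\hat v)\subseteq \mathcal{CE}_{2\varepsilon}(v). \tag{1}$$
(Our $\varepsilon$ is their $2\hat\varepsilon$.) Uniform sampling achieves (1). Their main result [1, Theorem 4] asserts that (1) survives if one stops querying bundles that no efficient allocation uses. It gives no bound on the savings. It is also incorrect, because a bundle that is never allocated can still determine the prices.

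We prove a correct and quantitative version. The *gap* $g_e(\rho)$ of a buyer–bundle pair $e$ measures how close the bundle comes to being demanded at a $\rho$-approximate equilibrium. Let
$$H_\rho=\sum_e(\varepsilon+g_e(\rho))^{-2},\qquad k=\min(n,m),$$
and let $\sigma$ be the noise level. Our algorithm, Optimistic Elicitation (OE), achieves (1) in every market. If $v$ has a CE, its expected number of queries is
$$O\big(N+\sigma^2H_{4k\varepsilon}\ln(N/\delta)\big).$$
Conversely, for every $\rho\ge0$, any algorithm that guarantees (1) needs
$$\Omega\big(N+\sigma^2H_{\rho}\ln(1/\delta)\big)$$
queries on a market within distance $\rho$ of $v$. At $\rho=4k\varepsilon$ and $\delta\le 1/N$, the bounds match up to an absolute constant.

We then shrink the neighborhood. At radius $\rho\le\varepsilon$, a variant of OE loses a further factor $O((k\varepsilon/\rho)^2)$, and we construct markets where a loss of $(\varepsilon/\rho)^2/\mathrm{poly}(m)$ is unavoidable. In gross-substitutes markets, OE is within $\mathrm{polylog}(N)$ of optimal even at radius zero.

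**Related Work.** Besides [1], the closest work is that of Mishra, Cousins, and Greenwald [2]. They refuted and repaired an analogous pruning guarantee for Nash equilibria of simulation-based games, and proved upper bounds on sample complexity. Their work does not treat markets. Jha and Zick [3] learn market equilibria from sampled bundles, under a different solution concept. To our knowledge, uniform sampling was the best proven method for (1), and no lower bound was known.

Other work seeks a single solution. Jagadeesan et al. [4] minimize regret in matching markets by solving the primal and dual programs at upper confidence bounds, and we borrow this idea. Zheng et al. [5] solve linear programs with noisy constraints. Their bound depends on the iterates of the ellipsoid method. Chen et al. [6] give instance-wise bounds for finding the best combinatorial set. They also separate the cost of verifying an answer from the cost of finding it, and our impossibility proofs follow that plan.

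We use the Lyapunov function of Ausubel [7] and the change-of-measure inequality of Kaufmann et al. [8]. Our stopping argument is reminiscent of Clarkson's ray shooting [9], and our randomized charging argument of Pitt's vertex cover algorithm [10].

## 2 Model

Let $G$ be the set of $m$ goods. A *pair* $e=(i,T)$ consists of a buyer $i\in[n]$ and a nonempty bundle $T\subseteq G$. We index vectors $z\in\mathbb R^N$ by pairs, write $z_e=z_i(T)$, and set $z_i(\emptyset)=0$. We write $x_+=\max(x,0)$.

A *market* is a vector $v\ge0$, and a *pricing* is a vector $P\geq 0$. An *allocation* $A=(A_1,\dots,A_n)$ is a list of disjoint bundles, so at most $k$ of them are nonempty. Define
$$z(A)=\sum_i z_i(A_i),\qquad R(P)=\max_A P(A),$$
$$u_i^z(T,P)=z_i(T)-P_i(T),\qquad \bar u_i^z(P)=\max_{T\subseteq G}u_i^z(T,P).$$

We fix one of the three standard price families $\mathcal P$ [11]:

- *linear* prices, $P_i(T)=\sum_{j\in T}p_j$;
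- *anonymous* prices, $P_1=\dots=P_n$;
- *personalized* prices, which are unrestricted.

Each is a polyhedral cone containing the linear prices. The theory in [1] is stated for arbitrary pricings, and its experiments use linear ones.

**Definition 1 (Approximate Equilibrium).** For $\alpha\ge 0$, the set $\mathcal{CE}_\alpha(v)$ consists of the outcomes $(A,P)$ with $P\in\mathcal P$, $P(A)=R(P)$, and $u_i^v(A_i,P)\ge\bar u_i^v(P)-\alpha$ for all $i$. We write $\mathcal{CE}=\mathcal{CE}_0$. A market $\hat v$ is *valid* for $v$ if (1) holds.

Summing the equilibrium inequalities gives the first welfare theorem. If $(B,P)\in\mathcal{CE}_\alpha(v)$, then every allocation $A$ satisfies
$$v(A)\le v(B)+\alpha\,|\{i:A_i\ne B_i\}|. \tag{2}$$

The *Lyapunov function* and its minimum are
$$D_z(P)=R(P)+\sum_i\bar u_i^z(P),\qquad F(z)=\min_{P\in\mathcal P}D_z(P).$$
For every allocation $B$,
$$D_z(P)-z(B)=\big[R(P)-P(B)\big]+\sum_i\big[\bar u_i^z(P)-u_i^z(B_i,P)\big]\ge0. \tag{3}$$
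So $F(z)\ge z(B)$, and $D_v(P)=v(A)$ whenever $(A,P)\in\mathcal{CE}(v)$.

The function $D_z(P)$ is nonnegative, piecewise linear, jointly convex in $(z,P)$, and nondecreasing in $z$. Hence the minimum is attained, and $F$ is finite, convex, and nondecreasing. In particular, its subgradients exist and are nonnegative.

The *slack* of $e=(i,T)$ is $s^z_e(P)=\bar u_i^z(P)-u_i^z(T,P)\ge0$. Raising every value by its slack does not change $D_z(P)$, so
$$F\big(z+s^z(P)\big)\le D_z(P). \tag{4}$$

**Lemma 1 (Price Repair).** *Let $P\in\mathcal P$, let $A$ be an allocation, and let $\lambda=R(P)-P(A)$. Some $P'\in\mathcal P$ satisfies $P-\lambda\le P'\le P$, $P'_i(A_i)=P_i(A_i)$ for all $i$, and $P'(A)=R(P')$.*

*Proof.* For linear prices, set the prices of unsold goods, which sum to $\lambda$, to zero.

For the other families, keep the prices of the allocated pairs (personalized) or allocated bundles (anonymous). Replace every other price $p$ by $(p-\lambda)_+$. If an allocation uses a replaced price that is still positive, its revenue is at most $R(P)-\lambda=P(A)$. Otherwise its revenue comes from kept prices, each used at most once, and is again at most $P(A)$. ∎

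## 3 Learning Methodology

A query to a pair $e$ returns a fresh independent sample from a $\sigma$-sub-Gaussian distribution with mean $v_e$. This includes the model of [1], where answers lie in $[0,c]$, with $\sigma=c/2$. We fix $\varepsilon>0$ and $0<\delta\le1/10$, and put $\Lambda=\ln(2N^3/\delta)$.

**Definition 2 (Local Minimax Cost).** An algorithm is *correct* if, in every market, it halts almost surely and returns a valid market with probability at least $1-\delta$. Let $Q_{\mathcal A}(v)$ be the expected number of queries of algorithm $\mathcal A$ on $v$ under Gaussian noise of variance $\sigma^2$. Define
$$\mathrm{OPT}_\rho(v)=\inf_{\mathcal A\text{ correct}}\ \sup_{\|v'-v\|_\infty\le\rho}Q_{\mathcal A}(v').$$

The algorithm in this benchmark may be designed with knowledge of $v$. It must be correct everywhere, but it pays only for markets near $v$.

**Definition 3 (Gaps).** Suppose $v$ has a CE, and fix any CE allocation $A$. For $e=(i,T)$ and $\rho\ge0$, let
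$$g_e(\rho)=\inf\Big\{\big(u_i^v(A_i,P)-u_i^v(T,P)\big)_+ : (A,P)\in\mathcal{CE}_\rho(v)\Big\},$$
and let $H_\rho=\sum_e(\varepsilon+g_e(\rho))^{-2}$.

Our results hold for every choice of $A$. We have
$$\varepsilon^{-2}\le H_0\le H_\rho\le N\varepsilon^{-2}.$$
The first inequality holds because allocated pairs have gap zero. If nothing is allocated, then all CE prices and all values are zero, so every gap is zero.

### 3.1 Baseline Algorithms

The uniform algorithm EA of [1] estimates every value to within $\varepsilon/2$, using $O(N+N\sigma^2\Lambda/\varepsilon^2)$ queries.

Their pruning algorithm EAP calls EA on a schedule of sample sizes. After a round with confidence radius $\hat\varepsilon$, it freezes the estimate of $(i,T)$ if the best estimated welfare with $T$ assigned to $i$ is more than $2n\hat\varepsilon$ below the estimated optimum. Theorem 4 of [1] asserts (1) with $\varepsilon$ equal to twice the last radius.

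**Observation 1 (Failure of Welfare Pruning).** *For a suitable schedule, EAP violates this assertion with probability one in a market with one good and two buyers.*

*Proof.* Buyer 1 always answers $1$. Buyer 2 answers $0$ or $1/2$ with equal probability. Use two rounds, with the first sample size $t_1$ odd and large enough that the first radius is below $1/8$. Buyer 2's estimate is then frozen after the first round. Since $t_1$ is odd, $|\hat v_2-1/4|\ge1/(4t_1)$. Take the second sample size so large that $2\varepsilon<1/(4t_1)$.

If $\hat v_2>1/4$, selling to buyer 1 at price $1/4$ is in $\mathcal{CE}(v)$ but not in $\mathcal{CE}_\varepsilon(\hat v)$. If $\hat v_2<1/4$, selling to buyer 1 at price $\hat v_2$ is in $\mathcal{CE}(\hat v)$ but not in $\mathcal{CE}_{2\varepsilon}(v)$. ∎

### 3.2 Pruning Algorithm

OE queries in batches of size $\beta=\lceil 8\sigma^2\Lambda/(N\varepsilon^2)\rceil$. For a pair queried $t_e$ times, it maintains:

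- a width $r_e=\sigma\sqrt{8\Lambda/t_e}$;
- an upper bound $U_e$, the least value of $(\text{sample mean}+r_e/2)_+$ seen at the end of a batch;
- a shifted bound $W_e=U_e-\varepsilon$.

Consider the region of prices
$$\mathcal R=\{P\in\mathcal P: D_W(P)\le F(W)+2k\varepsilon\}.$$
A pair $e$ is *active* if $r_e>\varepsilon$ and $s_e^W(P)\le2\varepsilon$ for some $P\in\mathcal R$. All other pairs are pruned, although they may become active later.

> **Algorithm 1: Optimistic Elicitation (OE)**
>
> 1. Query one batch for every pair.
> 2. While some pair is active, perform the following round.
>    - Compute a subgradient $x$ of $F$ at $W$, and let $\zeta=\sum_e x_e(r_e-\varepsilon)_+$.
>    - If $\zeta>0$, select $e$ with probability $x_e(r_e-\varepsilon)_+/\zeta$. Otherwise select any active pair $e$.
>    - Query one batch for $e$, and update $r$, $U$, and $W$.
> 3. Return $\hat v=U$.

A round requires $O(N)$ linear programs. For linear prices, these have size polynomial in $N$.

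Call the state of the algorithm *sound* if $v\le U\le v+r$. In a sound state,
$$v_e-\varepsilon\le W_e\le v_e+r_e-\varepsilon,\qquad \bar u_i^v\le\bar u_i^U\le\bar u_i^W+\varepsilon. \tag{5}$$

During the run, $\mathcal R$ need not contain the true equilibrium prices. The first lemma shows that it contains all of them at termination.

**Lemma 2 (Stopping Criterion).** *If the state is sound and no pair is active, then $U$ is valid for $v$.*

*Proof.* Let $z=\min(v,W)$ coordinatewise. At any $P\in\mathcal R$, a pair with $s^W_e(P)=0$ has $r_e\le\varepsilon$, and hence $z_e=W_e$. Therefore
$$\bar u_i^z(P)=\bar u_i^W(P)\quad\text{and}\quad D_z(P)=D_W(P)\qquad\text{for all }P\in\mathcal R. \tag{6}$$

*First inclusion.* Let $(B,P)\in\mathcal{CE}(v)$, and let $P^0$ minimize $D_W$. Then $D_z(P^0)\le F(W)$, and
$$D_z(P)\le D_v(P)=v(B)\le W(B)+k\varepsilon\le F(W)+k\varepsilon.$$
By convexity, $D_z\le F(W)+k\varepsilon$ on the segment from $P^0$ to $P$. If $P\notin\mathcal R$, some point of this segment has $D_W=F(W)+2k\varepsilon$. That point lies in $\mathcal R$ and contradicts (6). So $P\in\mathcal R$, and (5) and (6) give
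$$\bar u_i^U(P)\le\bar u_i^z(P)+\varepsilon\le\bar u_i^v(P)+\varepsilon=u_i^v(B_i,P)+\varepsilon. \tag{7}$$
Since $U\ge v$, it follows that $(B,P)\in\mathcal{CE}_\varepsilon(U)$.

*Second inclusion.* Let $(B,P)\in\mathcal{CE}_\varepsilon(U)$. If $B_i=\emptyset$, then $\bar u_i^U(P)\le\varepsilon$, so $\bar u_i^W(P)=0$. If $B_i\ne\emptyset$, then
$$\bar u_i^W(P)\le\bar u_i^U(P)\le u_i^U(B_i,P)+\varepsilon=u_i^W(B_i,P)+2\varepsilon.$$
By (3), $D_W(P)\le W(B)+2k\varepsilon$, so $P\in\mathcal R$. Each allocated pair has $W$-slack at most $2\varepsilon$ at $P$ and is inactive, so its width is at most $\varepsilon$. Thus
$$u_i^v(B_i,P)\ge u_i^U(B_i,P)-\varepsilon\ge\bar u_i^U(P)-2\varepsilon\ge\bar u_i^v(P)-2\varepsilon. \tag{8}$$
Hence $(B,P)\in\mathcal{CE}_{2\varepsilon}(v)$. ∎

Now suppose that $v$ has a CE. Call a round *useful* if its selected pair satisfies $4r_e>\varepsilon+g_e(4k\varepsilon)$ before the update. The random selection rule makes useful rounds frequent even while $\mathcal R$ is far from the equilibrium prices.

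**Lemma 3 (Useful Queries).** *Conditionally on the past, a round that starts in a sound state is useful with probability at least $1/2$.*

*Proof.* The selected pair always has $r_e>\varepsilon$. Let $A$ be the allocation fixed in Definition 3.

*Case 1: $F(W)>v(A)$.* Choose $(A,P^*)\in\mathcal{CE}(v)$ and put $s^*=s^v(P^*)$. Note that $s_e^*\ge g_e(4k\varepsilon)$. By (4) and the subgradient inequality,
$$F(W)>v(A)\ge F(v+s^*)\ge F(W)+x\cdot(v+s^*-W).$$
With (5), this gives $0\le x\cdot s^*<x\cdot(W-v)\le\zeta$. So the random rule is used. It selects a pair with $s^*_e>2(r_e-\varepsilon)$ with probability at most
$$\sum_e \frac{x_es_e^*}{2\zeta}\le\frac12.$$
Any other selection satisfies $\varepsilon+g_e(4k\varepsilon)\le 2r_e$ and is useful.

*Case 2: $F(W)\le v(A)$.* We first check that the selected pair is active. Let $P^0$ minimize $D_W$. By (4) and the subgradient inequality, $x\cdot s^W(P^0)\le0$. So $x_e>0$ implies $s_e^W(P^0)=0$, as required.

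Let $e=(i,T)$ be the selected pair, and let $P\in\mathcal R$ witness that it is active. Put $\lambda=R(P)-P(A)$, and for each buyer $j$ put $y_j=\bar u_j^W(P)-u_j^v(A_j,P)$. Then
$$\lambda+\sum_jy_j=D_W(P)-v(A)\le2k\varepsilon.$$
We have $y_j\ge-\varepsilon$ if $A_j\neq\emptyset$, and $y_j\ge0$ otherwise. Hence $\lambda+y_j\le3k\varepsilon$ for every $j$.

Let $P'$ be the pricing from Lemma 1. By (5),
$$\bar u_j^v(P')-u_j^v(A_j,P')\le y_j+\varepsilon+\lambda\le4k\varepsilon,$$
so $(A,P')\in\mathcal{CE}_{4k\varepsilon}(v)$. The repair keeps the price of $A_i$ and does not raise that of $T$. Using (5) again,
$$u_i^v(A_i,P')-u_i^v(T,P')\le\big(\bar u_i^W(P)+\varepsilon\big)-\big(u_i^W(T,P)+\varepsilon-r_e\big)\le2\varepsilon+r_e.$$
Thus $\varepsilon+g_e(4k\varepsilon)\le3\varepsilon+r_e<4r_e$. ∎

### 3.3 Optimality

Two markets *conflict* if some CE of one is not a $2\varepsilon$-CE of the other. By (1), no estimate is valid for both.

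**Lemma 4 (Pointwise Lower Bound).** *If $v$ has a CE, every correct algorithm satisfies $Q_{\mathcal A}(v)\ge\frac1{18}\big(N+\sigma^2H_0\ln(1/\delta)\big)$.*

*Proof.* Fix $e=(i,T)$, and obtain $v'$ by raising $v_e$ by $\Delta=g_e(0)+3\varepsilon$. We show that $v'$ conflicts with $v$.

If $T\ne A_i$, take a CE $(A,P)$ of $v$ at which $e$ has slack less than $g_e(0)+\varepsilon$. In $v'$, buyer $i$ gains more than $2\varepsilon$ by switching to $T$.

If $T=A_i$, take any CE $(A,P)$ of $v$. It is also a CE of $v'$. Fix a good $j\in A_i$ and add a common surcharge to all bundles containing $j$. The pricing stays in $\mathcal P$, and $A$ stays optimal for the seller and the other buyers. Raise the surcharge until buyer $i$ is indifferent in $v'$ between $A_i$ and its best bundle without $j$. This outcome is a CE of $v'$, but in $v$ buyer $i$ can gain $3\varepsilon$.

We now use the following form of [8, Lemma 1]. Suppose two instances differ only at $e$, with KL divergence $K$ per query from the first to the second. If an event determined by the run has probability at least $1-\delta$ in the first and at most $\delta$ in the second, then $K\,\mathbb E[t_e]\ge\ln\frac1{2.4\delta}$ in the first.

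Take the event that the output is valid for $v$. Here $K=\Delta^2/(2\sigma^2)$ and $\ln\frac1{2.4\delta}\ge\frac12\ln\frac1\delta$, so
$$\mathbb E_v[t_e]\ge\frac{\sigma^2\ln(1/\delta)}{9(\varepsilon+g_e(0))^2}.$$
Also, the event that $t_e=0$ and the output is valid for $v$ has the same probability in both markets, which is at most $\delta$. So $\mathbb E_v[t_e]\ge1-2\delta$. Average the two bounds and sum over $e$. ∎

The next lemma realizes all the approximate gaps at once, in a single nearby market.

**Lemma 5 (A Hard Neighbor).** *For every $\rho\ge0$, there is a market $v^\dagger$ with $\|v^\dagger-v\|_\infty\le\rho$ in which $A$ is a CE allocation and $g_e^\dagger(0)\le g_e(\rho)$ for all $e$.*

*Proof.* Let $\Pi=\{P:(A,P)\in\mathcal{CE}_\rho(v)\}$. For all $T\subseteq G$, define
$$f_i(T)=\min\Big\{v_i(T),\ \inf_{P\in\Pi}\big[u_i^v(A_i,P)+P_i(T)\big]\Big\},\qquad v_i^\dagger(T)=f_i(T)-f_i(\emptyset).$$
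Values and prices are nonnegative, so $f_i(T)\ge f_i(\emptyset)$ and $v^\dagger$ is a market. The definition of $\Pi$ gives $v_i(T)-\rho\le f_i(T)\le v_i(T)$, so $\|v^\dagger-v\|_\infty\le\rho$.

Since $f_i(A_i)=v_i(A_i)$, every $P\in\Pi$ satisfies
$$u_i^{v^\dagger}(A_i,P)-u_i^{v^\dagger}(T,P)=u_i^v(A_i,P)+P_i(T)-f_i(T)\ge0.$$
Hence $(A,P)\in\mathcal{CE}(v^\dagger)$. For $e=(i,T)$, the infimum of this expression over $\Pi$ is $g_e(\rho)$. ∎

We can now prove the main result.

**Theorem 1 (Optimistic Elicitation Guarantees).** *For each of the three price families:*

1. *OE is correct, and never makes more than $N+16N\sigma^2\Lambda/\varepsilon^2$ queries.*
2. *If $v$ has a CE, the expected number of queries of OE is at most $2N+272\,\sigma^2\Lambda H_{4k\varepsilon}$.*
3. *If $v$ has a CE, then $\mathrm{OPT}_\rho(v)\ge\frac1{18}\big(N+\sigma^2H_\rho\ln(1/\delta)\big)$ for every $\rho\geq 0$.*

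*Consequently, in every market that has a CE,*
$$Q_{\mathrm{OE}}(v)=O\Big(1+\frac{\ln N}{\ln(1/\delta)}\Big)\cdot\mathrm{OPT}_{4k\varepsilon}(v).$$

*Proof.* A pair is selected only while $r_e>\varepsilon$. It therefore receives at most $N$ batches, and at most $8\sigma^2\Lambda/\varepsilon^2+\beta$ queries. This gives the bound in part 1.

After a given number of batches, a sample mean errs by more than $r_e/2$ with probability at most $2e^{-\Lambda}$. A union bound over $N^2$ such events shows that all states are sound with probability at least $1-\delta/N$. Correctness follows from Lemma 2.

For part 2, note that a useful round for $e$ starts with
$$t_e<\frac{128\sigma^2\Lambda}{(\varepsilon+g_e(4k\varepsilon))^2}.$$
These starting counts are distinct positive multiples of $\beta$. So useful rounds make at most $128\sigma^2\Lambda H_{4k\varepsilon}$ queries in total. By Lemma 3, rounds starting in sound states make at most twice that many in expectation.

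The remaining rounds contribute at most $(\delta/N)N^2\beta\le N\beta$ in expectation, and initialization costs $N\beta$. Finally, $N\beta\le N+8\sigma^2\Lambda H_{4k\varepsilon}$, because $H_{4k\varepsilon}\ge\varepsilon^{-2}$. Adding these terms gives part 2.

For part 3, apply Lemma 4 to the market of Lemma 5. ∎

The lower bound also has a version for the bounded noise of [1]. Suppose answers lie in $\{0,c\}$ and values in $[c/4,c/2]$. For pairs with $\Delta\le c/4$ we have $K\le16\Delta^2/(3c^2)$, so the per-pair bound in Lemma 4 holds up to a constant. Pairs with $\varepsilon+g_e=\Omega(c)$ contribute only $O(\Lambda)$ each to the upper bound.

Smaller neighborhoods can be handled by running OE at a finer accuracy.

**Corollary 1 (Smaller Neighborhoods).** *For $0<\rho\le\varepsilon$, there is a correct algorithm $\mathcal A$ such that, in every market that has a CE,*
$$Q_{\mathcal A}(v)=O\Big(\frac{k^2\varepsilon^2}{\rho^2}\cdot\frac{\Lambda}{\ln(1/\delta)}\Big)\cdot\mathrm{OPT}_\rho(v).$$

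The proof is in the Appendix.

## 4 Value Models

We now apply Theorem 1 to particular markets, and show that its qualifications cannot be dropped.

**Personalized prices.** In any market, the pricing $P=v$ supports every efficient allocation and leaves every buyer indifferent among all bundles. All gaps are therefore zero. By Lemma 4, every correct algorithm needs $\Omega(N\sigma^2\varepsilon^{-2}\ln(1/\delta))$ queries in *every* market. So pruning can save more than a logarithmic factor only if prices are restricted. The rest of this section uses linear prices.

**Exponential savings.** Take two buyers and $m\ge2$. Let $v_1(T)=|T|+\frac12$ for $|T|\ge m-1$, and $v_2(T)=|T|-\frac12$ for $|T|\ge2$. All other values equal $|T|$. Unit prices support the allocation $(G,\emptyset)$, and in any $\rho$-CE with this allocation, every price is within $\rho$ of $1$. Hence all but $2m+1$ pairs have gap at least $\frac12-m\rho$. For $\varepsilon\le1/(32m)$, this gives $H_{4k\varepsilon}=O(m/\varepsilon^2+2^m)$. The corresponding term for EA is $2^m/\varepsilon^2$.

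**Gross substitutes.** In these markets, OE competes with algorithms tailored to the exact instance.

**Corollary 2 (Gross Substitutes).** *If all valuations are monotone and gross substitutes, then $Q_{\mathrm{OE}}(v)=O\big(m^6\Lambda/\ln(1/\delta)\big)\cdot\mathrm{OPT}_0(v)$.*

*Proof.* Such a market has a CE. Moreover, a bundle is optimal for a buyer whenever adding, dropping, or swapping one good does not improve it [12].

Add a dummy good with price $p_0=0$. The prices supporting $A$ then solve a feasible system of constraints $p_j-p_{j'}\le c_{j'j}$. This form also covers nonnegativity and zero prices for unsold goods. The graph with arc lengths $c_{j'j}$ has $m+1$ vertices and no negative cycle.

If $(A,p)\in\mathcal{CE}_\rho(v)$, then $p$ violates each constraint by at most $\rho$. The vector $p'_j=\min_{j'}(p_{j'}+\mathrm{dist}(j',j))$ satisfies all constraints, and $p_j-m\rho\le p_j'\le p_j$. Subtracting $p'_0$ gives exact CE prices within $m\rho$ of $p$ in each coordinate.

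Thus $g_e(0)\le g_e(\rho)+m^2\rho$, and so $H_{4k\varepsilon}\le(1+4km^2)^2H_0$. Apply Theorem 1. ∎

**General valuations.** Corollary 2 does not extend to all markets, and the optimality in Theorem 1 does not extend to markets without a CE.

**Theorem 2 (Limits of Adaptivity).** *Let $n=2$, $\sigma=1$, and $N^{-2}\le\delta\le1/10$. For infinitely many $m$, and in each case below, there are $\varepsilon,\rho>0$ and a set $\mathcal V$ of markets such that every correct algorithm has $Q_{\mathcal A}(v)\ge\Gamma\cdot\mathrm{OPT}_\rho(v)$ for some $v\in\mathcal V$.*

*(a) Every market in $\mathcal V$ has a CE, $\varepsilon/\rho=2^{\Theta(m)}$, and $\Gamma=\Omega\big((\varepsilon/\rho)^2/m^6\big)$.*

*(b) No market in $\mathcal V$ has a CE, $\rho/\varepsilon=2^{\Theta(m)}$, and $\Gamma=\Omega(2^m/m^4)$.*

The proof is in the Appendix. Part (a) matches Corollary 1 up to $\mathrm{poly}(m)$. Since $\mathrm{OPT}_0\le\mathrm{OPT}_\rho$, it also forces an exponential loss against the single-instance benchmark.

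## 5 Conclusion and Future Directions

The cost of learning all equilibria depends on how close each bundle comes to being demanded at an approximate equilibrium. OE attains this cost without knowing the gaps, and achieves the containment (1) in every market.

Two quantitative questions remain. At constant $\delta$, our bounds differ by a factor $O(\ln N)$. At radius $\varepsilon$, they differ by a further factor $O(k^2)$. We do not know how much of either factor is necessary. It would also be useful to test OE on the spectrum value models used in [1].

## Appendix

### Proof of Corollary 1

Run OE with accuracy $\eta=\rho/(4k)$ in place of $\varepsilon$. Then add a final phase: while some $(B,P)\in\mathcal{CE}_\varepsilon(U)$ allocates a pair of width greater than $\varepsilon$, query a batch for the widest pair of $B$. Return $U$.

Each pair still receives at most $N$ batches. So the probability and the expected cost of unsound runs are bounded as in Theorem 1. Assume from now on that all states are sound.

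When OE ends, (7) holds with error $\eta$ at every CE of $v$. It continues to hold as $U$ decreases, which gives the first inclusion of (1). The new stopping rule and (8) give the second.

By Theorem 1, OE costs at most $2N+272\sigma^2\Lambda(\varepsilon/\eta)^2H_\rho$ in expectation. For the final phase, let $e$ be the widest pair of $B$, and let $(A,P^*)\in\mathcal{CE}(v)$. By (3), and then (2) applied to $U$,
$$g_e(0)\le s^v_e(P^*)\le v(A)-v(B)\le U(A)-U(B)+kr_e\le2k\varepsilon+kr_e.$$
So $\varepsilon+g_e(0)<4kr_e$. Counting batches as in Theorem 1 bounds this phase by $128k^2\sigma^2\Lambda H_0$ queries. Part 3 of Theorem 1 completes the proof. ∎

### Proof of Theorem 2

We compare the cost of searching for one altered value with the cost of verifying it. Throughout, $\sigma=1$.

**Lemma 6 (Search).** *Let the markets in $\mathcal V$ be obtained from $v^0$ by raising one value by $\alpha$, a different value in each. Define $\mathcal V'$ likewise with increment $\alpha'$, and suppose every market in $\mathcal V'$ conflicts with $v^0$. Then every correct algorithm has*
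$$\max_{v\in\mathcal V}Q_{\mathcal A}(v)=\Omega\big(\min\{|\mathcal V|/\alpha^2,\ |\mathcal V'|/\alpha'^2\}\big).$$

*Proof.* Let $t$ be $1/25$ of the minimum, and truncate the algorithm at $\lfloor t\rfloor$ queries. By averaging the expected query counts under $v^0$, there are $v\in\mathcal V$ and $v'\in\mathcal V'$ for which the KL divergence of the truncated run, from $v^0$ to either market, is at most $1/50$. By Pinsker's inequality, both total variation distances are at most $0.1$.

Under $v'$, the probability of halting within $t$ queries with an output valid for $v^0$ is at most $0.1$. Under $v^0$ it is therefore at most $0.2$. By correctness, the probability of halting within $t$ queries is at most $0.3$ under $v^0$, and hence at most $0.4$ under $v$. So $Q_{\mathcal A}(v)\ge0.6t$. ∎

**Lemma 7 (Verification).** *Let $\varepsilon\le1$, and fix tolerances $\tau_e\ge3\rho>0$. Suppose one market $\hat v$ is valid for every market in the box $\{v':|v'_e-v_e|\le\tau_e\text{ for all }e\}$. Then*
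$$\mathrm{OPT}_\rho(v)=O\Big(\Big(N+\sum_e\tau_e^{-2}\Big)\ln\frac N{\delta\varepsilon}\Big).$$

*Proof.* Estimate each value to within $\tau_e/3$, with total failure probability $\delta\varepsilon^2/2$. If every estimate is within $2\tau_e/3$ of $v_e$, return $\hat v$. Otherwise run OE with failure probability $\delta/2$. This algorithm is correct. On a market within $\rho$ of $v$, it calls OE with probability at most $\varepsilon^2$, which adds $O(N\Lambda)$ expected queries. ∎

**A two-buyer template.** Let $h$ and $\ell$ map nonempty sets of goods to $[-\frac1{100},\frac12]$, and put $h(\emptyset)=\ell(\emptyset)=0$. Require $h(G)=\frac12$, and $\max\{h(X),\ell(X)\}=\frac12$ for every nonempty $X$. Define
$$v_1(G\setminus X)=m-|X|+\tfrac12-h(X),\qquad v_2(X)=|X|-\ell(X).$$

Any allocation other than $(G,\emptyset)$ has the form $(G\setminus X,X')$ with $X'\subseteq X$ and $X\neq\emptyset$. Its welfare is lower by $|X\setminus X'|+h(X)+\ell(X')\ge0.49$. So if $\varepsilon\le\frac1{100}$, inequality (2) shows that every $2\varepsilon$-CE of every market within $\frac1{100}$ of $v$ has allocation $(G,\emptyset)$.

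Write prices as $p_j=1+q(j)$, and let $q(X)=\sum_{j\in X}q(j)$. At this allocation in $v$:

- buyer 1 gains $q(X)-h(X)$ by dropping $X$;
- buyer 2 gains $-q(X)-\ell(X)$ by buying $X$.

Below, unspecified values of $h$ and $\ell$ equal $\frac12$.

**Part (a).** Let $d\ge2$ and $L=2^d$. The goods are $a_0,\dots,a_d$, goods $b_j,c_j$ for $0\le j<d$, and a set $Z$ of $2d$ further goods. Thus $m=5d+1$. Fix $Z_0\subset Z$ of size $d$, and put
$$\varepsilon=\frac1{100\sqrt N},\qquad \eta=\frac{\varepsilon}{\sqrt L},\qquad\theta=\frac{\eta}{256d},\qquad\rho=\frac\theta6 .$$
Note that $L\eta\le\frac1{100}$. Call the sets $\{a_j,b_j\}$, $\{a_j,c_j\}$, and $\{b_j,c_j,a_{j+1}\}$ *links*. Define $v^0$ by setting:

- $h=0$ on $Z$ and on every link;
- $\ell=0$ on the singletons of $Z$, on $\{a_0\}\cup Z$, and on $X\cup Z$ for every link $X$;
- $h=\eta$ on the $L$ *candidates* $\{a_0\}\cup Y$, where $Y\subseteq Z_0$;
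- $h=L\eta$ on the $L^2$ *targets* $\{a_d\}\cup Y$, where $Y\subseteq Z$.

No set is listed for both $h$ and $\ell$, so the template applies. Let $\mathcal V$ consist of the $L$ markets obtained by lowering $h$ to zero on one candidate. Each has a CE at $q=0$.

*Search.* The market $v^0$ has a CE with $q(a_j)=2^j\eta$, $q(b_j)=q(c_j)=-2^j\eta$, and $q=0$ on $Z$. Indeed, $q$ vanishes on links, equals $h$ on candidates and targets, has $q(a_0)\geq 0$, and satisfies $|q(X)|\le4L\eta\le\frac12$ for all $X$.

Lowering $h$ by $3\varepsilon$ on any one target therefore gives a market that conflicts with $v^0$. By Lemma 6, some market in $\mathcal V$ costs $\Omega(L^2/\varepsilon^2)$ queries.

*Verification.* Fix $v\in\mathcal V$. Call a pair *key* if it is $(1,G)$ or corresponds to a zero of $h$ or $\ell$. There are $O(d)$ key pairs. Use tolerance $\theta/2$ for key pairs, $\varepsilon$ for the other candidates, $L\eta/2$ for targets, and $\frac1{100}$ for the rest.

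We show that $\hat v=v+\tau$ is valid for every $v'$ in this box. All the equilibria involved have allocation $(G,\emptyset)$. The second inclusion of (1) holds because $v'\le\hat v$ and $\hat v_1(G)-v'_1(G)\le\theta\le\varepsilon$.

For the first inclusion, let $q$ give a CE of $v'$. A deviation to a key pair gains at most $\theta$ in $v$. In particular, $q(z)\ge-\theta$ for $z\in Z$, and $q(Z)\le\theta$. Hence $|q(Y)|\le3d\theta$ for all $Y\subseteq Z$.

Put $\kappa=4d\theta=\eta/64$. The remaining key constraints give $|q(X)|\le\kappa$ for every link $X$. They also give $|q(a_0)|\le\kappa$, where the upper bound on $q(a_0)$ comes from the altered candidate. The links then imply
$$|q(b_j)|,\ |q(c_j)|\le|q(a_j)|+\kappa,\qquad |q(a_{j+1})|\le2|q(a_j)|+3\kappa.$$
By induction, $|q(a_j)|\le(4\cdot2^j-3)\kappa$. Summing gives $|q(X)|\le16\kappa L=L\eta/4$ for every $X\subseteq G$.

A deviation's gain in $\hat v$ is at most its gain in $v$ plus the tolerance of the new bundle. This gives the following bounds.

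| Deviation | Upper bound on gain in $\hat v$ |
|---|---|
| key pair | $3\theta/2$ |
| other candidate | $2\kappa-\eta+\varepsilon$ |
| target | $L\eta/4-L\eta+L\eta/2$ |
| any other | $L\eta/4-\frac12+\frac1{100}$ |

Each is at most $\varepsilon$, which proves the first inclusion.

Now $N+\sum_e\tau_e^{-2}=O(d^3L/\varepsilon^2)$, so Lemma 7 gives $\mathrm{OPT}_\rho(v)=O(m^4L/\varepsilon^2)$. The ratio is therefore $\Omega(L/m^4)$. Since $\varepsilon/\rho=1536\,d\sqrt L$, part (a) follows.

**Part (b).** Let $m\ge3$, and put
$$\eta=\frac1{100\sqrt N},\qquad\varepsilon=\eta^2,\qquad\theta=\frac{\eta}{4m},\qquad\rho=\frac\theta3.$$
Note that $2\varepsilon\le\theta$. Define $v^0$ by setting $\ell=0$ on singletons, and $h(X)=\eta$ whenever $2\le|X|<m$. It has a CE at $q=0$. Let $\mathcal V$ consist of the $2^m-m-2$ markets obtained by lowering one such $h(X)$ to $-\eta$.

Fix $v\in\mathcal V$, with altered set $X$. Use tolerance $\theta$ for $(1,G)$, for $(1,G\setminus X)$, and for buyer 2's singletons. Use $\frac1{100}$ elsewhere.

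At a $2\varepsilon$-CE of a market in this box, buyer 2's constraints give $q(j)\ge-2\theta$ for all $j$, so $q(X)>-\eta/2$. Buyer 1's constraint gives $q(X)\le-\eta+3\theta\le-3\eta/4$. These are incompatible, so no market in the box has a $2\varepsilon$-CE.

It follows that $v$ conflicts with $v^0$. It also follows that $\hat v=v$ is valid throughout the box, since all three sets in (1) are empty. Lemma 6 with $\mathcal V'=\mathcal V$ gives a cost of $\Omega(2^m/\eta^2)$ on some member of $\mathcal V$. Lemma 7 gives $\mathrm{OPT}_\rho(v)=O(m^4/\eta^2)$ for every member. Since $\rho/\varepsilon=1/(12m\eta)=2^{\Theta(m)}$, part (b) follows. ∎
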